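\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\iso}{\operatorname{iso}}

\title{Unique Sink Orientations That Cannot Be Modified Locally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
New Unique Sink Orientations (USOs) of cubes are often obtained by modifying known ones.
Edge flips and hypervertex replacements can be very small, but they are not always available.
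Phase flips and partial swaps apply to all USOs, but they may touch a large part of the cube.
We show that this is unavoidable.
For every $n\geq 11$, we construct an $n$-dimensional USO that differs from every other USO at $c\,2^n$ or more vertices, where $c>0$ is a very small absolute constant.
This is optimal up to the constant, since every USO of dimension $n\geq3$ can be modified at $2^n/4$ or fewer vertices.
More generally, for $k\geq 1$ and $n\geq k+10$, every $k$-dimensional USO is a face of an $n$-dimensional USO whose modifications all affect at least $2^{n-O(k)}$ vertices.
Our main tool is a rewriting rule that replaces two digits at once by $d$ digits, for any $d\geq 3$.
\end{abstract}

\section{Introduction}

An orientation of the $n$-dimensional hypercube graph is a Unique Sink Orientation (USO) if each non-empty face has precisely one sink.
Szab\'o and Welzl~\cite{SW} introduced USOs as a common abstraction of several optimization problems, among them linear programming and the P-matrix linear complementarity problem.

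Few orientations are USOs, and much of what is known about them comes from changing one USO into another.
Such modifications are used to count USOs~\cite{Mat}, to prove lower bounds for finding the sink~\cite{SS}, and to sample USOs~\cite{Sch}.
In all of these applications, it helps if a modification leaves most of the cube alone.

We ask how small a modification can be guaranteed to be.
The \emph{distance} between two USOs of the same cube is the number of vertices incident to an edge on which they disagree.
The \emph{isolation} $\iso(K)$ of a USO $K$ is its distance to the nearest other USO.
A lower bound on $\iso(K)$ applies to every operation that produces a different USO of the same cube, regardless of how it is defined or computed.

\paragraph{Known Modifications.}
If a single edge of $K$ can be reversed, the edge is called \emph{flippable}, and $\iso(K)=2$.
The hypervertex replacement of Schurr and Szab\'o~\cite{SS} extends edge flips to larger faces.
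Some USOs allow neither operation on a proper face~\cite{Sch}.
Schurr's \emph{phase flips}~\cite{Sch} are always available and connect all USOs of a given dimension, but a phase may contain exponentially many edges.
Borzechowski and Weber~\cite{BW} suggest searching for other operations suitable for sampling.

Borzechowski, Doolittle and Weber~\cite{BDW} identify USOs with periodic cube tilings, and describe both by sets of strings.
Rewriting one digit of each string gives a framework of constructions applicable to all USOs.
It includes a new modification, the \emph{partial swap}, which they extend to \emph{phase swaps}.
They also ask for interesting rules that rewrite several digits at once, as Mackey~\cite{Mac} did for one particular tiling.

On the side of tilings, the counterexamples to Keller's conjecture~\cite{LS92,Mac} are USOs with $\iso(K)>2$.
Lagarias and Shor~\cite{LS94} later found tilings in which no two cubes share a face of dimension above $n-\frac13\sqrt n$.
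Kisielewicz and Przes{\l}awski~\cite{KP08,KP} split every tiling into two particular parts, neither of which can be retiled.
Large isolation requires this rigidity of \emph{every} set of tiles below a given size.
We are not aware of a published lower bound on the isolation that is even superpolynomial in $n$.

\paragraph{Results.}
We prove that the largest isolation of an $n$-dimensional USO is $\Theta(2^n)$.
For $n\geq 11$, we construct a USO with
\[
\iso(K)\geq 2^{n-2560},
\]
while every USO of dimension $n\geq 3$ has $\iso(K)\leq 2^{n-2}$.
Up to a constant factor, phase flips are thus as local in the worst case as any operation can be.

We can also prescribe a face.
For $k\geq1$ and $n\geq k+10$, any $k$-dimensional USO occurs as a face of an $n$-dimensional USO with isolation at least $2^{n-160(k+15)}$.
Hence there is no fixed USO whose presence as a face guarantees a modification of size $o(2^n)$.

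The construction uses a rule that rewrites two digits into $d$ digits.
It exists for every $d\geq 3$ and meets the stricter of the two sets of requirements proposed in~\cite{BDW}.
This answers their question on the existence of interesting rules in the case of two digits and $d\geq3$.

\paragraph{Discussion.}
The proof plays two properties of the rule against each other.
The rule draws its replacement strings from four tilings.
We apply it to a USO of fixed dimension, chosen such that any modification of the result singles out sets of tiles in two of these tilings that overlap substantially.
On the other hand, small sets of tiles from different tilings barely overlap.
Rewriting a single digit by a simple rule does not have this effect, as we show in Section~\ref{sec:known}.

Our result is asymptotic.
We did not optimize the constants, and the bound is only informative once $n$ is in the thousands.

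\paragraph{Remarks.}
Several ingredients come from earlier work.
Replacing pairs of digits is Mackey's idea~\cite{Mac}.
Our rule pairs a linear recurrence with its reverse and compares them by a parity count, which was inspired by the tilings from nonlinear codes in~\cite{LS94}.
The USO to which we apply the rule is a variant of the ten-dimensional tiling in~\cite{LS92}, whose blocks go back to Corr\'adi and Szab\'o~\cite{CS}.

\paragraph{Paper Structure.}
Section~\ref{sec:background} fixes notation and states the known theorems we use.
In Section~\ref{sec:rule}, we define and analyze the rule.
In Section~\ref{sec:base}, we build its input, and in Section~\ref{sec:main} we prove the lower bound.
Section~\ref{sec:known} contains the upper bound and a comparison with known constructions.
We close with open questions in Section~\ref{sec:open}.

\section{Background}\label{sec:background}

\subsection{USOs, Strings, and Tilings}

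A \emph{string} is an element of $\{0,1,2,3\}^n$, and we add digits modulo $4$.
We write a digit as $2v+p$ with $v,p\in\{0,1\}$, and call $v$ its \emph{position} and $p$ its \emph{parity}.
Two strings are \emph{separated} in a coordinate if their digits there differ by $2$, that is, if they have equal parities and different positions.
They are \emph{separated} if this holds in some coordinate, and otherwise they \emph{overlap}.

An orientation assigns a string to each vertex.
The positions are the coordinates of the vertex, and the $i$-th parity is $1$ if the incident edge of dimension $i$ points upwards.

\begin{lemma}[{\cite[Section 2.4]{BDW}}]
Under this encoding, the $n$-dimensional USOs are exactly the sets of $2^n$ pairwise separated strings of length $n$.
An edge is flippable if and only if the strings of its endpoints differ in just one coordinate.
\end{lemma}

We treat USOs as sets of strings from now on.
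The distance between $K$ and $K'$ is then $|K\setminus K'|=|K'\setminus K|$.

We call the elements of $\Z_4^n$ \emph{cells} when we think of them as points to be covered.
A string $x$ \emph{covers} the cells of its \emph{tile} $[x]=x+\{0,1\}^n$, and the \emph{region} of a set of strings is the union of their tiles.
Two strings are separated if and only if their tiles are disjoint.
A set of strings is thus a USO if and only if its tiles partition $\Z_4^n$.

A one-dimensional cell $z\in\Z_4$ is covered by one even and one odd digit, and each of the four combinations belongs to exactly one cell.
We write $z(p)$ for the position of the digit of parity $p$ that covers $z$.
For a uniformly random $z$, the bits $z(0)$ and $z(1)$ are independent and uniform.

\subsection{Replacements and Sections}

The view as tilings makes two facts immediate.

\begin{observation}\label{obs:replace}
If $K$ and $K'$ are USOs, then $K\setminus K'$ and $K'\setminus K$ have the same region.
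Conversely, replacing a subset of a USO by pairwise separated strings with the same region gives a USO.
\end{observation}

\begin{observation}\label{obs:section}
Let $K$ be a USO of dimension $d+\kappa$, and write its strings as $(s,r)$ with $s$ of length $d$.
For every cell $z\in\Z_4^d$, the \emph{section} $K_z=\{r\mid (s,r)\in K,\ z\in[s]\}$ is a USO of dimension $\kappa$.
\end{observation}

\subsection{Rigidity and Small-Set Expansion}

The following is the rigidity theorem of Kisielewicz and Przes{\l}awski, applied to the packing of unit cubes with corners $\frac12A+2\Z^n$.

\begin{theorem}[{\cite[Theorem 1]{KP}}]\label{thm:KP}
Let $A$ be a set of pairwise separated strings.
Assume that any two strings of $A$ that have equal parities in all coordinates differ in an even number of coordinates.
Then every string whose tile lies in the region of $A$ belongs to $A$.
\end{theorem}

We also need a standard consequence of Bonami's hypercontractive inequality.
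For $A\subseteq\F_2^N$ and a set $J$ of coordinates, let $\chi_J(y)=(-1)^{\sum_{i\in J}y_i}$ and $\widehat A(J)=2^{-N}\sum_{y\in A}\chi_J(y)$.

\begin{theorem}[{\cite{Bon}, see \cite[Chapter 9]{OD}}]\label{thm:bonami}
For all $A\subseteq \F_2^N$ and $0\leq\rho\leq1$,
\[
\sum_J\rho^{|J|}\widehat A(J)^2\leq \big(|A|/2^N\big)^{2/(1+\rho)}.
\]
\end{theorem}

\section{A Rewriting Rule for Two Digits}\label{sec:rule}

We first define four USOs of dimension $d\geq3$, and then split each of them into four lists.
Arithmetic on bits is modulo $2$.

For a sequence of bits $y=(y_0,\dots,y_{d+1})$ and a bit $c$, let $w_c(y)$ be the string of length $d$ whose $i$-th digit has parity $y_i$ and position $y_{i-1}+y_{i+1}+c$.
As $d\geq 3$, this string determines both $c$ and $y$.
For bits $a$ and $b$, we set
\[
R_a=\{w_0(y)\mid y_0=0,\ y_1=a\},\qquad
C_b=\{w_1(y)\mid y_{d+1}=0,\ y_d=b\}.
\]
A cell $z$ is covered by $w_c(y)$ if and only if
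\begin{equation}\label{eq:rec}
y_{i-1}+y_{i+1}+c=z_i(y_i)\qquad\text{for } i=1,\dots,d.
\end{equation}
This recurrence has a unique solution once its first two or its last two terms are given.
The pairwise disjoint sets $R_0,R_1,C_0,C_1$ are therefore USOs.
Reversing the order of the coordinates and adding $2$ to all digits maps tiles to tiles and takes $C_b$ to $R_b$.
We refer to this as the \emph{mirror symmetry}.

For each pair $(a,b)$, we define a check bit $e_{ab}$ on $R_a\cup C_b$ by
\begin{align*}
e_{ab}(w_0(y))&=y_2+\dots+y_{d-1}+y_{d+1}(1+b+y_d) &&\text{on }R_a,\\
e_{ab}(w_1(y))&=y_2+\dots+y_{d-1}+y_0(1+a+y_1)+d &&\text{on }C_b.
\end{align*}

\begin{lemma}\label{lem:check}
Two strings of $R_a\cup C_b$ with different values of $e_{ab}$ are separated.
\end{lemma}
\begin{proof}
This is clear if both lie in $R_a$ or both lie in $C_b$.
Consider $w_0(y)\in R_a$ and $w_1(y')\in C_b$, and let $u=y+y'$.
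Modulo $2$, the number of coordinates in which the strings are separated is
\[
\sum_{i=1}^d(1+u_i)(u_{i-1}+u_{i+1}+1)
=d+\sum_{i=2}^{d-1}u_i+u_0(1+u_1)+u_{d+1}(1+u_d).
\]
Here $u_0=y'_0$, $u_1=a+y'_1$, $u_d=y_d+b$, and $u_{d+1}=y_{d+1}$.
The right-hand side is thus the sum of the two check bits.
If they differ, the number of separating coordinates is odd.
\end{proof}

Think of the check bits as a $2\times2$ matrix, whose row $a$ is defined on $R_a$ and whose column $b$ is defined on $C_b$.
The first digit to be rewritten prescribes an entry on the diagonal, and the second prescribes an entry off the diagonal.
These two entries always share a row or a column.

\begin{definition}\label{def:rule}
For digits $m=2v+p$ and $m'=2v'+p'$, let $W=R_p$ if $p=p'$, and $W=C_p$ otherwise.
We define the list
\[
S^{(mm')}=\{s\in W\mid e_{pp}(s)=v,\ e_{p',1+p'}(s)=v'\}.
\]
For a USO $G$ with strings written as $(m,m',r)$, we set
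\[
S(G)=\{(s,r)\mid (m,m',r)\in G,\ s\in S^{(mm')}\}.
\]
\end{definition}

\begin{example}
For $d=3$, the sixteen lists are as follows.
\begin{center}
\begin{tabular}{c|cccc}
 & $m'=0$ & $m'=1$ & $m'=2$ & $m'=3$\\ \hline
$m=0$ & 000, 021 & 030, 110 & 023, 210 & 022, 310\\
$m=1$ & 011, 131 & 101, 120 & 123, 211 & 122, 311\\
$m=2$ & 002, 231 & 102, 230 & 212, 233 & 222, 302\\
$m=3$ & 003, 331 & 103, 330 & 203, 323 & 313, 332
\end{tabular}
\end{center}
\end{example}

\begin{lemma}\label{lem:valid}
Each list has $2^{d-2}$ strings.
If two pairs of digits are separated, their lists are disjoint and lie in a common USO.
If $G$ is a USO of dimension $\kappa+2$, then $S(G)$ is a USO of dimension $\kappa+d$.
\end{lemma}
\begin{proof}
On $R_a$ we have $e_{a0}+e_{a1}=y_{d+1}$, and on $C_b$ we have $e_{0b}+e_{1b}=y_0$.
In both cases, changing $y_2$ changes both check bits.
Each of the four USOs is thus split into four lists of equal size.

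Two separated pairs of digits prescribe opposite values of the same check bit $e_{ab}$, so their lists are disjoint.
If the lists lie in the same one of $R_a$ and $C_b$, this is the common USO.
Otherwise, we take the strings of $R_a$ with one value of $e_{ab}$ and those of $C_b$ with the other.
These are $2^d$ strings, and they are pairwise separated by Lemma~\ref{lem:check}.

It follows that rewriting separated strings of $G$ gives separated strings.
The strings obtained from a single string of $G$ are separated as well.
Hence $S(G)$ consists of $2^{\kappa+2}2^{d-2}$ pairwise separated strings.
\end{proof}

\subsection{Other Tiles Do Not Fit Into a List}

The region of a list contains no tiles besides its own.
We need a robust form of this fact, with a bound independent of $d$.

\begin{lemma}\label{lem:escape}
If $x\notin S^{(mm')}$ is a string of length $d$, then at least a quarter of the cells of $[x]$ lie outside the region of $S^{(mm')}$.
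\end{lemma}
\begin{proof}
Assume $S^{(mm')}\subseteq R_a$.
We only use that $y_{d+1}$ is constant on this list.
Since $y_0$ is constant on each list in $C_b$, the other case follows by mirror symmetry.

If $x\in R_a$, its tile is disjoint from the region.
Otherwise, let $z$ be a uniformly random cell of $[x]$, and let $w_0(y)$ be the string of $R_a$ covering $z$.
It suffices to show that $y_{d+1}$ takes each value with probability at least $1/4$.

Write $x_i=2v_i+p_i$, and compute $y$ from left to right by~\eqref{eq:rec}.
If $y_i=p_i$, then step $i$ gives $y_{i+1}=y_{i-1}+v_i$.
If $y_i\neq p_i$, then $y_{i+1}$ is a fresh uniform bit.
The transition from $(y_{i-1},y_i)$ to $(y_i,y_{i+1})$ is thus doubly stochastic on the four pairs of bits.

The process is deterministic until the first step $j$ with $y_j\neq p_j$.
Such a step exists because $x\notin R_a$.
If $j=d$, we are done.
Otherwise, each value of $(y_j,y_{j+1})$ has probability at most $1/2$, and by double stochasticity the same holds for $(y_{d-1},y_d)$.
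Let $\pi=\Pr[y_d\neq p_d]$.
The two pairs with $y_d=p_d$ have total probability $1-\pi$, so each has probability at least $1/2-\pi$.
They lead to different values of $y_{d+1}$.
Each value therefore has probability at least $\pi/2+\max\{0,1/2-\pi\}\geq1/4$.
\end{proof}

\subsection{Small Sets of Tiles Barely Overlap}

A set of $\alpha2^d$ tiles of a $d$-dimensional USO covers an $\alpha$-fraction of all cells.
We show that for small $\alpha$, two such sets have far fewer cells in common if they come from different ones of our four USOs.

\begin{lemma}\label{lem:expand}
Let $W\neq W'$ be two of $R_0,R_1,C_0,C_1$.
Let $A\subseteq W$ and $A'\subseteq W'$ have at most $\alpha2^d$ strings each.
Then the fraction of cells lying in the regions of both $A$ and $A'$ is at most $8\alpha^{160/159}$.
\end{lemma}
\begin{proof}
By mirror symmetry and by exchanging the two sets, we may assume $W'=R_a$.
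Let $\beta=0$ if $W=R_{1+a}$, and $\beta=1$ otherwise.
We identify the strings of $A$ and $A'$ with their sequences, so that both are subsets of $\Omega=\F_2^{d+2}$ of density at most $\alpha/4$.

\emph{The difference of the two sequences.}
Let $z$ be a uniformly random cell, and let $y$ and $y'$ be the sequences of the strings of $W$ and $W'$ that cover it.
Put $u=y+y'$ and $\lambda_i=z_i(0)+z_i(1)$.
Adding the two instances of~\eqref{eq:rec} gives
\begin{equation}\label{eq:diff}
u_{i+1}=u_{i-1}+\beta+\lambda_iu_i\qquad\text{for } i=1,\dots,d.
\end{equation}
Conditioning on $y$ only fixes the bits $z_i(y_i)$, so the $\lambda_i$ remain independent and uniform.
The initial pair $\sigma=(u_0,u_1)$ is determined by $y$.
It equals $(0,1)$ if $\beta=0$, and it has four possible values if $\beta=1$.
For each possible $\sigma$, let $u^\sigma$ be the random solution of~\eqref{eq:diff} with this initial pair.
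The fraction we want to bound is at most
\begin{equation}\label{eq:fourier}
\sum_\sigma 2^{-d}\sum_{y\in A}\Pr[y+u^\sigma\in A']
=4\sum_\sigma\sum_J\widehat A(J)\,\widehat{A'}(J)\,\Ex[\chi_J(u^\sigma)].
\end{equation}
This identity holds in any basis of $\Omega$.
We use the basis $g_i=\mathbf 1_i+\beta\mathbf 1_{i+1}$ for $0\leq i\leq d+1$, where $\mathbf 1_i$ is the $i$-th unit vector and $\mathbf 1_{d+2}=0$.
Thus $\chi_J(g_i)=-1$ if and only if $i\in J$.

\emph{Decay of the coefficients.}
Let $\rho=79/80$.
We claim that
\begin{equation}\label{eq:decay}
\big|\Ex[\chi_J(u^\sigma)]\big|\leq2\rho^{|J|}.
\end{equation}
By~\eqref{eq:diff}, the sequence $u^\sigma$ is deterministic up to the first index $i_0\geq1$ at which it equals $1$, and $i_0\leq3$.
From there on, it is a concatenation of independent words, cut off after index $d+1$.
Each word is $1$ with probability $1/2$.
Otherwise it is the \emph{long} word, which is $01$ for $\beta=0$ and $001$ for $\beta=1$.
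Hence $u^\sigma$ is a fixed vector plus the sum of the $g_i$ over all indices $i\leq d+1$ at which a long word starts.

Let $\epsilon_i=-1$ for $i\in J$, and $\epsilon_i=1$ for all other $i\geq0$.
Define $\phi_i=1$ for $i>d+1$, and
\begin{equation}\label{eq:phi}
\phi_i=\tfrac12\phi_{i+1}+\tfrac12\epsilon_i\phi_{i+2+\beta}
\end{equation}
for smaller $i$.
Then~\eqref{eq:phi} holds for all $i\geq0$, and conditioning on one word at a time gives $\Ex[\chi_J(u^\sigma)]=\pm\phi_{i_0+1}$.
Let $M_i=\max\{|\phi_i|,|\phi_{i+1}|,|\phi_{i+2}|\}$.
By~\eqref{eq:phi}, we have $M_i\leq M_{i+1}\leq 1$, and in particular $|\phi_{i_0+1}|\leq M_4$.

For $i\in J$, substituting~\eqref{eq:phi} into itself yields
\[
\phi_i=\begin{cases}
-\frac14\phi_{i+2}\pm\frac14\phi_{i+3}&\text{if }\beta=0,\\[2pt]
-\frac38\phi_{i+3}\pm\frac14\phi_{i+4}\pm\frac18\phi_{i+5}&\text{if }\beta=1.
\end{cases}
\]
In both cases $|\phi_i|\leq\frac34M_{i+3}$.
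If also $i\geq2$, two more applications of~\eqref{eq:phi} give $|\phi_{i-1}|\leq\frac78M_{i+3}$ and $|\phi_{i-2}|\leq\frac{15}{16}M_{i+3}$.
Therefore $M_{i-2}\leq\frac{15}{16}M_{i+3}$.
Some residue class modulo $5$ contains at least $(|J|-6)/5$ indices $i\in J$ with $i\geq6$.
Chaining the inequalities for these indices, and using $15/16\leq\rho^5$, we get $M_4\leq\rho^{|J|-6}\leq2\rho^{|J|}$.
This proves~\eqref{eq:decay}.

\emph{Conclusion.}
We insert~\eqref{eq:decay} into~\eqref{eq:fourier}, and apply the Cauchy--Schwarz inequality and Theorem~\ref{thm:bonami}.
As $2/(1+\rho)=160/159$, the result is at most $4\cdot4\cdot2\cdot(\alpha/4)^{160/159}\leq8\alpha^{160/159}$.
\end{proof}

\section{The Input USO}\label{sec:base}

We now build a USO with two marked coordinates, such that no modification is confined to strings with the same marked digits.
Its dimension does not depend on $d$.

\subsection{The Blocks of Lagarias and Shor}

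Table~\ref{tab:blocks} shows three pairwise disjoint sets $E$, $E'$, and $F$, sorted by their second digit.
They are the sets $S_0$, $S_0'$, and $S_2$ of~\cite[Table 2]{LS92}, where it is shown that $E\cup F$ and $E'\cup F$ are tilings, and thus USOs.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
second digit & $E$ & $E'$ & $F$\\ \hline
0 & 0000, 0012, 1020 & 1011, 3001, 3022 & 3020\\
1 & 2100, 2112, 3132 & 1113, 1130, 3103 & 1132\\
2 & 0213, 0230, 2220 & 2211, 3223, 3231 & 0211\\
3 & 0332, 2301, 2322 & 0303, 1323, 1331 & 2303
\end{tabular}
\caption{The blocks of Lagarias and Shor.}
\label{tab:blocks}
\end{table}

\begin{observation}\label{obs:blocks}
The following can be read off Table~\ref{tab:blocks}.
\begin{itemize}
\item[(a)] The $28$ strings remain distinct when the second digit is deleted.
\item[(b)] Two strings in the same entry of the table have different parities in some coordinate.
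\item[(c)] A string $s$ in the table has an even second digit if and only if at least two of the conditions $s_1\in\{0,3\}$, $s_3\in\{1,2\}$, and $s_4\in\{0,1\}$ hold.
\end{itemize}
\end{observation}

For a set $B$ of strings of length four, let $B^+$ be obtained by adding $1$ to every second digit.

\begin{lemma}\label{lem:shift}
Let $B_1,B_2\in\{E\cup F,\ E'\cup F\}$.
Every string $x$ of length four overlaps a string of $B_1$ and a string of $B_2^+$ whose second digits are different.
\end{lemma}
\begin{proof}
Each of the three sets in Observation~\ref{obs:blocks}(c) is the pair of digits covering a one-dimensional cell, and so is its complement.
We can thus choose a cell of $[x]$ such that every string covering it satisfies exactly the same of the three conditions as $x$.
The strings of $B_1$ and of $B_2^+$ covering this cell have second digits of different parity.
\end{proof}

\subsection{Assembling the Blocks}

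Let $U$ be any USO of dimension $k\geq1$.
Pick a string of $U$, and let $U'$ consist of the $2^k$ strings that have the opposite parity in every coordinate.
Then $U'$ is a USO.
It is disjoint from $U$, because all of its strings overlap the picked one.
We split $U$ into $U^{(0)}$ and $U^{(2)}$ according to whether the sum of the positions is even or odd.
In the same way, we split $U'$ into $U^{(1)}$ and $U^{(3)}$.
Theorem~\ref{thm:KP} applies to each of these four sets.

\begin{definition}\label{def:base}
For $t\in E\cup F$, let $L_1(t)=U^{(t_1)}$ and $L_4(t)=\{t_4\}$.
For $h\in\{2,3\}$, the list $L_h(t)$ is given by the following table.
\begin{center}
\begin{tabular}{c|cccc}
 & $t_h=0$ & $t_h=1$ & $t_h=2$ & $t_h=3$\\ \hline
$t\in E$ & $E$ & $E^+$ & $F$ & $F^+$\\
$t\in F$ & $E'$ & $(E')^+$ & $F$ & $F^+$
\end{tabular}
\end{center}
We define
\[
G=\bigcup_{t\in E\cup F}L_1(t)\times L_2(t)\times L_3(t)\times L_4(t),
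\]
and call $t$ the \emph{parent} of the strings in its product.
These strings consist of four \emph{blocks}, of lengths $k$, $4$, $4$, and $1$.
The second coordinates of blocks $2$ and $3$ are \emph{marked}.
\end{definition}

The region of $L_h(t)$ only depends on $h$ and on the digit $m=t_h$.
We denote it by $P_h(m)$, and note that $P_h(m+2)$ is its complement.
A cell of $\Z_4^{k+9}$ thus selects one even and one odd digit for each block, which amounts to a cell of $\Z_4^4$.
That cell is covered by exactly one $t\in E\cup F$.
Hence $G$ is a USO of dimension $k+9$.
In the terms of~\cite{BDW}, it arises from $E\cup F$ by one simple and two generalized rewriting rules.

\begin{lemma}\label{lem:base}
The USO $G$ has the following properties.
\begin{itemize}
\item[(i)] Any two distinct strings of $G$ differ in an unmarked coordinate.
\item[(ii)] For every USO $G'\neq G$, the strings of $G\setminus G'$ do not all have the same pair of marked digits.
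\end{itemize}
\end{lemma}
\begin{proof}
Consider two strings of $G$ that agree in all unmarked coordinates.
By Observation~\ref{obs:blocks}(a), their digits in each marked coordinate differ by $0$ or $\pm1$.
The strings are then not separated, so they are equal.
This proves~(i).

For~(ii), let $T=G\setminus G'$ and $T'=G'\setminus G$, and assume that all strings of $T$ have the marked digits $m_2$ and $m_3$.
Let $x\in T'$ have the blocks $x^1,\dots,x^4$.
All strings of $G$ overlapping $x$ lie in $T$.
Let $N(x)$ be the set of their parents.
Thus $t\in N(x)$ if and only if $[x^h]$ meets $P_h(t_h)$ for all $h$.
We record four facts.

\begin{itemize}
\item[(A)] \emph{For $h\in\{1,4\}$, a string whose tile lies in $P_h(t_h)$ belongs to $L_h(t)$. A string in the list of a digit $m$ meets both $P_h(m+1)$ and $P_h(m+3)$.}

The first statement is Theorem~\ref{thm:KP}.
The second follows, since the lists of the four digits are pairwise disjoint and the two regions are complementary.

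\item[(B)] \emph{For $h\in\{2,3\}$ and $t\in N(x)$, all strings of $L_h(t)$ overlapping $x^h$ have second digit $m_h$.}

Each of them is a block of a string of $G$ that overlaps $x$.

\item[(C)] \emph{If $t\in N(x)$ and $[x^h]$ meets $P_h(t_h+2)$, then some $t'\in N(x)$ is separated from $t$ in coordinate $h$ and nowhere else.}

Choose a cell of $[x]$ whose block $h$ lies in $P_h(t_h+2)$, and whose other blocks $j$ lie in $P_j(t_j)$.
The parent $t'$ of the string covering it has $t'_h\neq t_h$, and $t'_j\neq t_j+2$ for $j\neq h$.
Since $t'\neq t$, the two must be separated in coordinate $h$.

\item[(D)] \emph{If all members of $N(x)$ agree in coordinate $h$, then $x^h\in L_h(t)$ for all $t\in N(x)$.}

In this case $[x^h]\subseteq P_h(t_h)$.
For $h\in\{1,4\}$, we use~(A).
For $h\in\{2,3\}$, fact~(B) shows that $[x^h]$ is covered by the strings of $L_h(t)$ with second digit $m_h$.
Theorem~\ref{thm:KP} applies to these by Observation~\ref{obs:blocks}(b).
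\end{itemize}

Since $x\notin G$, fact~(D) implies $|N(x)|\geq2$.

Next, let $h\in\{2,3\}$ and $t\in N(x)$.
By~(B) and~(C), we can extend $L_h(t)$ by a list of the digit $t_h+2$ to a USO in which every string overlapping $x^h$ has second digit $m_h$.
If $[x^h]$ misses $P_h(t_h+2)$, any such list will do.
This USO is $E\cup F$ or $E'\cup F$ if $t_h$ is even, and $(E\cup F)^+$ or $(E'\cup F)^+$ if $t_h$ is odd.
By Lemma~\ref{lem:shift}, both cases cannot occur for the same $x$ and $h$.
All members of $N(x)$ therefore have the same parities in coordinates $2$ and $3$.
This means that $N(x)$ lies within one row of the following table, which lists all of $E\cup F$.
\begin{center}
\begin{tabular}{cccc|cc}
$a$ & $b$ & $f\in E$ & $f'\in F$ & $j$ & $h$\\ \hline
0000 & 2220 & 1020 & 3020 & 1 & 2\\
0012 & 0230 & 0213 & 0211 & 4 & 3\\
2100 & 2322 & 2301 & 2303 & 4 & 3\\
2112 & 0332 & 3132 & 1132 & 1 & 2
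\end{tabular}
\end{center}
In each row, $f$ and $f'$ differ only in coordinate $j$, where they have the digits $1$ and $3$.
The strings $a$ and $b$ have the digits $0$ and $2$ there, and they are also separated in coordinate $2$.
Finally, $a_h=f_h=f'_h\in\{0,1\}$, so $L_h(f)$ and $L_h(f')$ are disjoint.

Fix the row containing $N(x)$.
No string in it is separated from $a$ or from $b$ in coordinate $j$ alone.
By~(C),
\begin{equation}\label{eq:end}
[x^j]\subseteq P_j(t_j)\qquad\text{for every } t\in N(x)\cap\{a,b\}.
\end{equation}
In particular, $a$ and $b$ are not both in $N(x)$.
As $|N(x)|\geq2$, at least one of $f$ and $f'$ is in $N(x)$.

Suppose that $b\notin N(x)$.
If $a\notin N(x)$, then $N(x)=\{f,f'\}$.
If $a\in N(x)$, then $[x^j]$ meets both $P_j(1)$ and $P_j(3)$ by~\eqref{eq:end} and~(A), so again $N(x)$ contains both $f$ and $f'$.
Now~(D) gives $x^h\in L_h(f)\cap L_h(f')$, which is impossible.
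Hence $b\in N(x)$ and $[x^j]\subseteq P_j(b_j)$.

To finish, take a string $s\in T$ that overlaps $x$ and has parent $f$ or $f'$.
Its tile is covered by strings $\tilde x\in T'$.
For each $\tilde x$ overlapping $s$, the set $N(\tilde x)$ contains the parent of $s$, so it lies in the same row.
What we proved for $x$ then gives $[\tilde x^j]\subseteq P_j(b_j)$.
It follows that $[s^j]\subseteq P_j(b_j)$.
But $s^j$ lies in the list of an odd digit and $b_j$ is even, contradicting~(A).
\end{proof}

\section{Isolation of the Construction}\label{sec:main}

We now apply the rule of Section~\ref{sec:rule} to the marked coordinates of $G$.

\begin{theorem}[Isolation]\label{thm:main}
Let $U$ be a USO of dimension $k\geq1$, and let $n\geq k+10$.
There is an $n$-dimensional USO $K$ that has $U$ as a face and satisfies
\[
\iso(K)\geq2^{\,n-160(k+15)}.
\]
\end{theorem}

To prove this, we compare the sections of $K$ with those of another USO, and count the sections that differ in two ways.

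\begin{proof}
Let $\kappa=k+7$ and $d=n-\kappa\geq3$.
We move the two marked coordinates of $G$ to the front, and set $K=S(G)$.
By Lemma~\ref{lem:valid}, this is an $n$-dimensional USO.

We obtain the same set $K$ if we first leave the digit $t_1$ in place, and only replace it by $U^{(t_1)}$ at the very end.
This last step is a simple rewriting rule, which turns every downwards edge of that dimension into a face with the orientation $U^{(0)}\cup U^{(2)}=U$~\cite[Section 3.3]{BDW}.
Such edges exist, since some parents have an even first digit.

Let $K'\neq K$ be any USO.
Let $T=K\setminus K'$ and $T'=K'\setminus K$, and write $|T|=|T'|=\alpha2^d$.
We consider the set of cells
\[
Y=\{z\in\Z_4^d\mid K_z\neq K'_z\}.
\]
Let $V_{mm'}=\{r\mid(m,m',r)\in G\}$.
These sixteen sets are pairwise disjoint by Lemma~\ref{lem:base}(i).
A cell $z$ lies in the regions of exactly four lists $S^{(mm')}$, one from each of $R_0,R_1,C_0,C_1$.
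The section $K_z$ is the union of the four corresponding sets $V_{mm'}$.

\emph{Many sections differ.}
Let $(s,r)\in T'$.
We claim that $r\in K'_z\setminus K_z$ for at least a quarter of the $2^d$ cells $z\in[s]$.
Certainly $r\in K'_z$ for all of them.
If $r$ lies in no set $V_{mm'}$, it lies in no section of $K$.
Otherwise it lies in exactly one, and $r\in K_z$ holds only for $z$ in the region of $S^{(mm')}$.
Since $(s,r)\notin K$, we have $s\notin S^{(mm')}$, and the claim follows from Lemma~\ref{lem:escape}.

Different strings of $T'$ give different pairs $(z,r)$, as their tiles are disjoint.
Each $z\in Y$ appears in at most $|K'_z|=2^\kappa$ pairs.
Hence
\begin{equation}\label{eq:lower}
|Y|/4^d\geq2^{-\kappa-2}\alpha=2^{-k-9}\alpha.
\end{equation}

\emph{Few sections differ.}
Let $z\in Y$.
By Observations~\ref{obs:replace} and~\ref{obs:section}, the sets $D=K_z\setminus K'_z$ and $D'=K'_z\setminus K_z$ are non-empty and have the same region.
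Suppose $D\subseteq V_{mm'}$ for some $m,m'$.
In $G$, we could then replace the strings $(m,m',r)$ with $r\in D$ by those with $r\in D'$.
The resulting USO would contradict Lemma~\ref{lem:base}(ii).
So $D$ meets at least two of the four sets that make up $K_z$.

For $W\in\{R_0,R_1,C_0,C_1\}$, let $A_W$ be the set of all $s\in W$ that are a prefix of a string in $T$.
Then $|A_W|\leq\alpha2^d$.
Every $r\in D$ comes from a string $(s,r)\in K$ with $z\in[s]$, and this string lies in $T$ because $r\notin K'_z$.
Therefore $z$ lies in the regions of $A_W$ and $A_{W'}$ for some $W\neq W'$.
There are six such pairs, and Lemma~\ref{lem:expand} gives
\begin{equation}\label{eq:upper}
|Y|/4^d\leq48\,\alpha^{160/159}.
\end{equation}

As $\alpha>0$, the bounds~\eqref{eq:lower} and~\eqref{eq:upper} imply $\alpha^{1/159}\geq2^{-k-15}$.
We conclude that
\[
|T|=\alpha\,2^{\,n-k-7}\geq2^{\,n-160(k+15)}.\qedhere
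\]
\end{proof}

\section{Relationship with Known Constructions}\label{sec:known}

\subsection{Partial Swaps}

Fix a dimension $h$ of a USO $K$.
Let $V_m$ consist of the strings of $K$ with digit $m$ in coordinate $h$, with that digit deleted.
Each line of four cells in direction $h$ is covered by two tiles whose digits in coordinate $h$ differ by $2$.
Thus $V_m$ and $V_{m+2}$ have the same region.
The partial swap of~\cite{BDW} exchanges $V_1$ and $V_3$.
Performing only one half of such an exchange gives our upper bound.

\begin{lemma}\label{lem:upper}
Every USO $K$ of dimension $n\geq3$ has $\iso(K)\leq2^{n-2}$.
\end{lemma}
\begin{proof}
If $K$ has a flippable edge, then $\iso(K)=2$.
Otherwise, both parities occur in some coordinate $h$, since all edges are flippable when all strings have the same parities.
The four sets $V_m$ are then non-empty, and one of them has at most $2^{n-2}$ strings.
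It is disjoint from $V_{m+2}$, as a common string would give a flippable edge.
We replace $V_m$ by a copy of $V_{m+2}$, keeping the digit $m$ in coordinate $h$.
By Observation~\ref{obs:replace}, this gives a USO at distance $|V_m|$.
\end{proof}

Together with Theorem~\ref{thm:main} for $k=1$, this determines the order of the largest isolation.

\begin{corollary}\label{cor:theta}
For $n\geq11$, the largest isolation of an $n$-dimensional USO lies between $2^{n-2560}$ and $2^{n-2}$.
\end{corollary}

\subsection{Phase Flips}

Each reversed edge affects two vertices.
Corollary~\ref{cor:theta} therefore limits any alternative to Schurr's Markov chain.

\begin{corollary}
Every irreducible Markov chain on the set of all $n$-dimensional USOs has a transition that reverses $\Omega(2^n)$ edges.
Every listing of all $n$-dimensional USOs has two consecutive entries that differ in $\Omega(2^n)$ edges.
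\end{corollary}

A phase flip reverses at most $2^{n-1}$ edges, so the first bound is tight up to a constant factor.

\subsection{Simple Rewriting Rules}

We obtained exponential isolation from one rewriting step on a fixed USO.
A simple rewriting rule of~\cite{BDW} replaces a single digit $m$ by all strings of a list $S^{(m)}$, where $S^{(m)}$ and $S^{(m+2)}$ partition a $d$-dimensional USO.
One step of this kind is not enough.

\begin{observation}
Applying a simple rewriting rule to a $k$-dimensional USO without flippable edges gives a USO of isolation at most $2^{k-1}$, regardless of $d$.
\end{observation}
\begin{proof}
Define the sets $V_m$ for the rewritten dimension of the input.
Choose $m$ such that $V_m$ and $S^{(m)}$ are non-empty, and let $s\in S^{(m)}$.
In the output, we can replace $\{s\}\times V_m$ by the different set $\{s\}\times V_{m+2}$.
\end{proof}

\section{Open Questions}\label{sec:open}

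\paragraph{The Constant.}
Can the isolation be $(\frac14-o(1))2^n$?
Our construction for $k=1$ stays well below this.
Exchanging one copy of $E$ for $E'$ changes $12$ of the $1024$ strings of $G$, and thus the same fraction of $S(G)$.

\paragraph{Typical USOs.}
An acyclic USO of dimension $n\geq1$ always has isolation $2$.
Indeed, the vertex before the sink in a topological order has a single outgoing edge, and this edge is flippable.
Our examples are thus cyclic, and they may well be rare.
Do modifications of size polynomial in $n$ connect all but a vanishing fraction of the $n$-dimensional USOs?
This could still allow approximate sampling by local steps.

\paragraph{Rewriting More Digits.}
Our rule rests on the fact that the diagonal and off-diagonal entries of a $2\times2$ matrix always share a row or a column.
Is there a rule for $\ell\geq3$ digits whose $2^\ell$ USOs pairwise satisfy an analogue of Lemma~\ref{lem:expand}?
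With more marked coordinates, it would be easier to find suitable inputs.

\end{document}
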